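# Affine invariance and global convergence of modified BFGS methods in nonconvex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified BFGS method of Li and Fukushima owes its global convergence on nonconvex functions to a Euclidean correction, which destroys affine invariance. We ask what an invariant method must do instead. In dimension $n\ge3$, consider any deterministic first-order method that carries only a point and a positive definite matrix $B$ between iterations, is invariant under affine changes of variables and scaling of the objective, and satisfies a mild consistency condition on quadratics. Suppose it is globally convergent on smooth functions with bounded level sets and Lipschitz gradient $g$. We prove that, in the iterations where its search direction turns, it either merely rescales $B$, or keeps $\det B$ or a fixed product $g^TB^{-1}g\,(\det B)^\tau$ monotone. Large families of secant, damping and skipping rules are thereby excluded.

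The second alternative does occur. For each $\delta>0$ we give an invariant modification of BFGS that reaches $\|g\|<\varepsilon$ in $O(\varepsilon^{-2-\delta})$ iterations when the objective is bounded below and has a Lipschitz gradient. It converges superlinearly whenever it converges to a minimizer at which the Hessian is positive definite and Hölder continuous.

*Keywords:* BFGS method; Affine invariance; Global convergence; Superlinear convergence; Nonconvex minimization

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth but not necessarily convex, with gradient $g$ and Hessian $G$. We study the problem
$$\min f(x),\qquad x\in\mathbb R^n. \tag{1.1}$$
The norm $\|\cdot\|$ is Euclidean, $e_1,\dots,e_n$ are the coordinate vectors, and $f_k,g_k$ stand for $f(x_k),g(x_k)$.

A quasi-Newton method for (1.1) moves by $s_k=x_{k+1}-x_k=\lambda_kp_k$, where $p_k=-B_k^{-1}g_k$ and $B_k$ is symmetric positive definite. The step usually satisfies the Wolfe conditions
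$$f_{k+1}\le f_k+\sigma_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma_2g_k^Ts_k, \tag{1.2}$$
with $0<\sigma_1<\frac12$ and $\sigma_1<\sigma_2<1$. The BFGS update is
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}, \tag{1.3}$$
and the ordinary method takes $y_k=\gamma_k:=g_{k+1}-g_k$.

The ordinary method can fail without convexity, as Powell [19] and Dai [2] showed. Mascarenhas [13–15] and Dai [3] obtained examples with exact line searches, and those in [3,15] have unit steps. More recently, Diao [5] treated a class of BFGS-type methods with first-local-minimizer searches and arbitrary strong Wolfe constants, and Liu et al. [12] studied nonconvergence of the DFP method. On the positive side, Li and Fukushima [10] proved that $y_k=\gamma_k+r_ks_k$, with $r_k$ proportional to $\|g_k\|$, gives global convergence and retains superlinear convergence. Their cautious update [11] has similar properties. Both remedies use a fixed Euclidean norm, so both give up affine invariance.

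The known counterexamples are computed from a particular update formula, or from a conjugacy relation shared by several formulas. They leave room for some other invariant safeguard to succeed. Is the Euclidean term really needed? If it is dropped, what must replace it?

We give a necessary condition that refers to no update formula and no particular line search. It applies, for $n\ge3$, to deterministic, invariant, consistent first-order methods whose only memory is $(x_k,B_k)$. Put
$$q_k=g_k^TB_k^{-1}g_k.$$
Leaving aside iterations in which the direction does not turn, a globally convergent method of this kind either is steepest descent in the initial metric, or keeps $\det B_k$ or some $q_k(\det B_k)^\tau$ monotone. We then construct an invariant method for which $q_k$ is monotone and which has convergence properties of the kind proved in [10]. To our knowledge, both results are new.

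Our counterexamples borrow the self-similar geometry of [2,3,14,15], in which different coordinates contract at different rates. In those papers the orbit is found by solving equations specific to the method. Here its existence follows from a controllability argument, in the spirit of [7,8].

Section 2 defines the class of methods and states the main theorem, which is proved in Section 3. Section 4 applies it to practical modifications of BFGS. Section 5 presents the convergent invariant method.

## 2. Motivation and main theorem

The sum $\gamma_k+r_ks_k$ adds a displacement to a gradient, which requires a metric. If the current metric $B_k$ is used in place of the Euclidean one, the rule of [10] becomes
$$y_k=\gamma_k+\vartheta\sqrt{q_k}\,B_ks_k. \tag{2.1}$$
A related device is Powell's damping [18],
$$y_k=\theta_k\gamma_k+(1-\theta_k)B_ks_k,\qquad \theta_k\in[0,1], \tag{2.2}$$
in which $\theta_k=0$ skips the update. There are endless ways of choosing $\theta_k$, the update and the line search. We therefore treat an iteration as a black box.

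Let $\mathcal F$ be the class of $C^\infty$ functions with Lipschitz continuous gradient and bounded level sets. A *method* takes $f\in\mathcal F$, a point $x$ with $g(x)\ne0$, and a positive definite $B$. It returns a finite set $P\not\ni x$ of *trial points*, a new iterate $x_+\in P$, and a positive definite $B_+$. It is *globally convergent* if every run on every $f\in\mathcal F$ either stops at a stationary point or satisfies $\liminf\|g_k\|=0$.

**Assumption (M).**

(1) *First-order information.* The output is unchanged if $f$ is replaced by a function in $\mathcal F$ with the same values and gradients on $P\cup\{x\}$.

(2) *Invariance.* Let $T(x)=Ax+b$ be invertible, $c>0$ and $d\in\mathbb R$. For the input $(cf\circ T^{-1}+d,\ Tx,\ cA^{-T}BA^{-1})$, the output is $(TP,\ Tx_+,\ cA^{-T}B_+A^{-1})$.

(3) *Consistency.* Take $x=0$, $B=I$ and
$$f^w(x)=-e_1^Tx+\tfrac12\|x\|^2+w(e_1^Tx)(e_2^Tx).$$
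For small $w>0$ we have $P\subset\mathbb Re_1$ and $x_+=e_1$. Moreover, $B_+\to I$ as $w\downarrow0$.

In (3), the quadratic model is exact along the search line and almost exact elsewhere. The condition asks that the unit step be taken and that $B$ change little. Methods that store more than $(x,B)$, such as an iteration counter or a reference metric, are outside this framework.

We say that an iteration *turns* if $g_+\ne0$ and the new search line $x_++\mathbb Rp_+$ meets $P\cup\{x\}$ only at $x_+$. For a line search method this just means that $p_+$ is not parallel to $p$. The iterations in (3) turn, because $g_+=we_2$ and $g_+^Tp_+<0$.

**Theorem 2.1.** *Let $n\ge3$, and let a method satisfy Assumption (M) and be globally convergent. Then at least one of the following holds.*

(i) *In every turning iteration, $B_+$ is a multiple of $B$.*

(ii) *One fixed quantity among*
$$\det B,\qquad 1/\det B,\qquad q\,(\det B)^\tau\quad(\tau\in\mathbb R)$$
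*does not increase in any turning iteration, on any $f\in\mathcal F$.*

We deduce this from a more precise statement. A *state* is a triple $(x,g,B)$ with $g\ne0$ and $B$ positive definite. Every state is an image of the *standard state* $(0,-e_1,I)$ under a transformation in (2). Indeed, take $b=x$, $c=q$ and $A=\sqrt q\,B^{-1/2}O$, where $O\in SO(n)$ maps $e_1$ to $-B^{-1/2}g/\sqrt q$.

A *move* is a turning iteration from the standard state on some $f\in\mathcal F$. It is recorded with its trial points, their gradients and the differences of function values. Every turning iteration is a transformed copy of a move.

**Theorem 2.2.** *Let $n\ge3$ and let Assumption (M) hold. Let $\mathcal M$ be a set of moves that contains the moves on $f^w$ for all small $w>0$. Suppose that*

(a) *for some move in $\mathcal M$, $B_+$ is not a multiple of $I$;*

(b) *the points $(\log q_+,\log\det B_+)$ of the moves in $\mathcal M$ lie in no closed half-plane whose boundary contains the origin.*

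*Then there are $f\in\mathcal F$ and a run on $f$, consisting of copies of moves in $\mathcal M$, with bounded iterates and $\inf_k\|g_k\|>0$.*

**Proof of Theorem 2.1.** Let $\mathcal M$ contain all moves. If (i) fails, then (a) holds, so (b) must fail. Hence there is $(a_1,a_2)\ne0$ with $a_1\log q_++a_2\log\det B_+\le0$ for all moves. On $f^w$ we have $q_+\to0$ and $\det B_+\to1$, so $a_1\ge0$. Since the ratios $q_+/q$ and $\det B_+/\det B$ are invariant, (ii) follows. □

## 3. General analysis

Throughout this section the hypotheses of Theorem 2.2 hold, and all moves are taken from $\mathcal M$. An invariant method cannot notice if the data of an iteration are rotated about the current search line. We use these rotations as controls.

A *frame* is a triple $F=(A,b,c)$ with $\det A>0$ and $c>0$. Frames form a Lie group under
$$(A,b,c)(A',b',c')=(AA',Ab'+b,cc').$$
A frame acts on points by $x\mapsto Ax+b$, on gradients by $g\mapsto cA^{-T}g$, and on matrices by $B\mapsto cA^{-T}BA^{-1}$. It multiplies differences of function values by $c$. The subgroup $K\cong SO(n-1)$ of rotations fixing $e_1$ fixes the standard state.

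Define the homomorphisms
$$\pi(F)=(\det A)^{-1/n}A\in SL(n),\qquad \ell(F)=(\log c,\log\det A)\in\mathbb R^2.$$
The kernel $N$ of $\ell$ is the group of volume-preserving affine maps. Its Lie algebra $\mathfrak n$ consists of the vector fields $x\mapsto Zx+z$ with $\operatorname{tr}Z=0$. We write $\mathfrak k$ for the Lie algebra of $K$.

For each move, choose a frame $M=(A,b,c)$ that takes the standard state to the final state. We denote the move also by $M$. Then $q_+=c$ and $\det B_+=c^n/(\det A)^2$. Thus (a) says that some $\pi(M)$ is not orthogonal, and (b) says that every nonzero linear functional is positive at some $\ell(M)$.

A *word* is a finite nonempty sequence of moves $M_1,\dots,M_m$. A *program* $\omega$ is a word together with rotations $R_1,\dots,R_m\in K$. Its product is
$$\Phi(\omega)=R_1M_1\cdots R_mM_m.$$
These products form a semigroup $S$. The value of $\ell(\Phi(\omega))$ depends only on the word.

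To *execute* $\omega$ from a frame $F$ is to prescribe, for each $l$, the data of $M_l$ transformed by
$$F_l=FR_1M_1\cdots R_{l-1}M_{l-1}R_l.$$
By (M)(1) and (M)(2), the method performs exactly these iterations on any $f\in\mathcal F$ that has the prescribed data. The $l$th search line is $F_l(\mathbb Re_1)$.

Fix the word and differentiate $\Phi$ with respect to the rotations. After right translation, the range of the derivative is
$$V(\omega)=\sum_l\operatorname{Ad}(F_l)\mathfrak k\subset\mathfrak n,$$
where the $F_l$ are computed with $F$ equal to the identity. For concatenated programs,
$$V(\omega\omega')=V(\omega)+\operatorname{Ad}(\Phi(\omega))V(\omega'). \tag{3.1}$$

We call $\omega$ *regular* if $V(\omega)=\mathfrak n$. In that case every nearby element of the coset $N\Phi(\omega)$ is obtained by a small, smooth change of the rotations. Regularity persists under small changes of the rotations. By (3.1), a program that contains a regular program is regular.

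**Lemma 3.1.** *The set $\pi(S)$ is dense in $SL(n)$.*

**Proof.** Its closure $\Sigma$ is a semigroup with $K\Sigma\subset\Sigma$. By (M)(3), the matrices $\pi(M)$ of the moves on $f^w$ accumulate at some $Q\in SO(n)$ with $Qe_1=-e_2$. A nonempty closed subsemigroup of a compact group is a group. Hence $\Sigma\cap SO(n)$ is a group containing $Q$ and $KQ$, and therefore $K$ and $QKQ^{-1}$. These are the stabilizers of $e_1$ and $e_2$, and they generate $SO(n)$ because $n\ge3$.

Write $X\in\Sigma$ as $X=O_1DO_2$, with $O_1,O_2\in SO(n)$ and $D$ positive diagonal. Then $D\in\Sigma$. There are signed permutation matrices $Q_1=I,Q_2,\dots,Q_n\in SO(n)$ that shift the diagonal cyclically, so that
$$\prod_{i=1}^nQ_iDQ_i^{-1}=I. \tag{3.2}$$
Thus $D^{-1}\in\Sigma$, and $\Sigma$ is a closed subgroup.

By (a), $\Sigma$ contains some $D\neq I$, and such a $D$ does not normalize $\mathfrak{so}(n)$. The Lie algebra of $\Sigma$ therefore contains $\mathfrak{so}(n)$ properly. The symmetric traceless matrices are irreducible under $SO(n)$, so this algebra is $\mathfrak{sl}(n)$. □

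**Lemma 3.2.** *There is a regular program.*

**Proof.** Choose $\omega$ so that $V=V(\omega)$ has maximal dimension. By (3.1), $\operatorname{Ad}(\Phi(\omega))^{-1}V$ contains $V(\omega')$ for every $\omega'$. Taking $\omega'=\omega$ shows that this space is $V$. Applying (3.1) to $\omega'\omega$ now shows that $V$ is invariant under $\operatorname{Ad}(S)$.

Hence $V$ is invariant under the group generated by $S$, which contains $K$ and all the frames $F_l$. It is spanned by the algebras $\operatorname{Ad}(F_l)\mathfrak k$ and invariant under the groups $F_lKF_l^{-1}$. So $V$ is a Lie subalgebra.

By Lemma 3.1, the linear parts of the fields in $V$ form a nonzero ideal of $\mathfrak{sl}(n)$, and hence all of $\mathfrak{sl}(n)$. By the same lemma, $V$ contains either all constant fields or no nonzero one. In the first case $V=\mathfrak n$.

In the second case, $V$ consists of fields $Zx+z(Z)$, where $z$ is linear and
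$$z([Z,Z'])=Zz(Z')-Z'z(Z).$$
Whitehead's first lemma [6, Chapter III] states that such a cocycle of a semisimple Lie algebra, with values in a finite-dimensional module, has the form $z(Z)=-Zx^\circ$. Then $x^\circ$ is the unique common zero of $V$, so every element of $S$ fixes it.

Since $\mathfrak k\subset V$, we have $x^\circ=te_1$. A move on $f^w$ sends this point to $e_1+tp_+$, where $p_+$ is not parallel to $e_1$. This cannot equal $te_1$, so the second case does not occur. □

A *cycle* consists of a frame $F$ and a program $\omega$ such that $F\Phi(\omega)=\Gamma F$, where
$$\Gamma=(\Lambda,0,c),\qquad \Lambda=\operatorname{diag}(1,\mu,\dots,\mu,c),\qquad 0<c<\mu<1. \tag{3.3}$$
Such a $\Gamma$ preserves the first coordinate of every point and the last component of every gradient.

**Lemma 3.3.** *There is a cycle whose program is regular.*

**Proof.** Say that a word *covers* a subset of $SL(n)$ if every matrix in the subset equals $\pi(\Phi(\omega))$ for some regular program $\omega$ with that word. By Lemma 3.2, some word covers a nonempty open set. By Lemma 3.1, we can append moves to obtain a word that covers a neighborhood of $I$. Since $SL(n)$ is connected, every compact set is covered by a power of this word. In particular, some word $W$ covers $SO(n)$. Let $\ell_W$ be its value of $\ell$.

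Consider the additive semigroup
$$\mathcal Z=\{\ell(F):F\in S,\ \pi(F)=I\}.$$
For a move $M$ and $j\ge1$, write $\pi(M^j)=O_1DO_2$ as before. Place $M^j$ between two copies of $W$, with rotations chosen to give $Q_iO_1^{-1}$ and $O_2^{-1}Q_i^{-1}$. Doing this for $i=1,\dots,n$ and using (3.2), we find
$$nj\,\ell(M)+2n\,\ell_W\in\mathcal Z.$$
By (b), every nonzero linear functional is therefore positive somewhere on $\mathcal Z$. By compactness of the unit circle, a finite subset of $\mathcal Z$ has the same property, so its convex cone is $\mathbb R^2$. Rounding coefficients up to positive integers shows that every point of $\mathbb R^2$ is within some fixed distance $\rho$ of $\mathcal Z$.

The points $(\log c,\log(c\mu^{n-2}))$ with $0<c<\mu<1$ form an open cone. Choose a closed disc $\mathcal D$ of radius $\rho$ in this cone. To each point of $\mathcal D$ associate the matrix
$$\Lambda'=\operatorname{diag}(-1,-\mu,\mu,\dots,\mu,c).$$
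These matrices, normalized to determinant one, form a compact set, which is covered by a single word $W'$.

Append to $W'$ a program with $\pi=I$, chosen so that the total value of $\ell$ lies in $\mathcal D$. This value determines $c$, $\mu$ and $\Lambda'$. Now choose the rotations of $W'$ to produce the normalized $\Lambda'$. The result is a regular program with product $(\Lambda',b,c)$ for some $b$.

Since $1$ is not an eigenvalue of $\Lambda'$, this product is conjugate by a translation to $(\Lambda',0,c)$. Its square is then conjugate to a frame of the form (3.3). □

**Lemma 3.4.** *There is a cycle with a regular program such that, when the program is executed from $F$, the trial points have pairwise distinct first coordinates and the gradients at the iterates have nonzero last components.*

**Proof.** Repeat the program of Lemma 3.3 three times, and rename $\Gamma^3$ as $\Gamma$. This gives a cycle of some length $m$ made of three regular blocks. Extend it periodically by $F_{l+m}=\Gamma F_l$. We must satisfy finitely many open conditions, so it suffices to achieve any one of them by an arbitrarily small perturbation.

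Take two of the trial points, $X$ and $X'$. After applying $\Gamma$ to one of them if necessary, they belong to a window of two consecutive blocks. We may change the rotations in this window slightly. We may also multiply its initial frame on the left by any element of $N$ near the identity. Neither operation affects $\ell$, so the remaining regular block can be adjusted to close the cycle again.

We first arrange that $X\ne X'$. Points from the same iteration are distinct. Suppose that $X=X'$, with $X$ from iteration $l$ and $X'$ from iteration $l'>l$. There are two cases.

- If $X\ne x_{l+1}$, put $j=l+1$.
- If $X=x_{l+1}$, then $l'\ge l+2$, because an iteration does not have its starting point as a trial point. Put $j=l+2$.

In both cases $l<j\le l'$, and $X$ is not on the $j$th search line, because moves turn. Replacing $R_j$ by $R_jR$ leaves $X$ fixed and sends $X'$ to $F_jRF_j^{-1}(X')$. For suitable $R\in K$ arbitrarily near the identity, this is a different point.

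Once $X\ne X'$, an element of $N$ near the identity, applied to the whole window, separates their first coordinates. In the same way, we can make the last component of any given nonzero gradient nonzero. □

**Lemma 3.5.** *Let $\xi_i,h_i$, $i=1,\dots,r$, be real $C^\infty$ functions near $0$. Assume that the numbers $\xi_i(0)$ are distinct and that $\xi_i'(0)=1$. Suppose that, for some $\varrho\in(0,1)$ and all large $j$,*
$$X_{ij}=\xi_i(1/j)e_1+O(\varrho^j),\qquad v_{ij}=h_i(1/j)e_n+O(\varrho^j),\qquad f_{ij}=O(\varrho^j).$$
*Then there are $J$ and $f\in\mathcal F$ with $f(X_{ij})=f_{ij}$ and $g(X_{ij})=v_{ij}$ for all $i$ and all $j\ge J$.*

**Proof.** The $\xi_i$ map a small interval about $0$ diffeomorphically onto disjoint intervals. So there is $\psi\in C^\infty(\mathbb R)$ with $\psi(\xi_i(t))=h_i(t)$ for all $i$ and small $t$. Put
$$f^\circ(x)=\psi(e_1^Tx)\,e_n^Tx.$$
Let $a_{ij}$ be the affine function with value $f_{ij}-f^\circ(X_{ij})$ and gradient $v_{ij}-\nabla f^\circ(X_{ij})$ at $X_{ij}$. Its coefficients are $O(\varrho^j)$.

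For large $j\ne j'$,
$$|\xi_i(1/j)-\xi_i(1/j')|\ge\tfrac12|1/j-1/j'|\ge\tfrac14\max\{j^{-2},j'^{-2}\}.$$
Hence, if $J$ is large, the first coordinate of $X_{ij}$ differs by at least $1/(5j^2)$ from that of every other point with second index at least $J$.

Choose $\zeta\in C^\infty(\mathbb R)$ with support in $(-1,1)$ and equal to $1$ near $0$. Define
$$\tilde f(x)=f^\circ(x)+\sum_{i=1}^r\sum_{j\ge J}\zeta\big(5j^2e_1^T(x-X_{ij})\big)\,a_{ij}(x).$$
On bounded sets, the derivatives of order $d$ of the $(i,j)$ term are $O(j^{2d}\varrho^j)$. So $\tilde f$ is $C^\infty$, and it has the required values and gradients. The points lie in an open ball. Outside that ball, use a cutoff to change $\tilde f$ into a function equal to $\|x\|^2$ for large $\|x\|$. □

**Proof of Theorem 2.2.** Take the cycle of Lemma 3.4. Let $E_t\in N$ be translation by $te_1$. It commutes with $\Gamma$. By regularity, for small $t$ we can choose the rotations smoothly so that
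$$F\Phi(\omega(t))=E_{-t^2/(1+t)}\Gamma F,\qquad\omega(0)=\omega. \tag{3.4}$$
We take them to be smooth functions of $t^2/(1+t)$, so their derivatives vanish at $t=0$. Let $X_i(t)$ and $v_i(t)$ be the trial points and gradients prescribed by executing $\omega(t)$ from $F$.

In period $j$, execute $\omega(1/j)$ from the frame $E_{1/j}\Gamma^jF$. By (3.4), this period ends at $E_{1/(j+1)}\Gamma^{j+1}F$, where the next one begins. The prescribed points and gradients are
$$X_{ij}=e_1/j+\Lambda^jX_i(1/j),\qquad v_{ij}=c^j\Lambda^{-j}v_i(1/j).$$
The prescribed differences of function values are $O(c^j)$. Give the first point of period $j$ the value equal to minus the sum of the net changes in periods $j,j+1,\dots$. This determines values $f_{ij}=O(c^j)$ with all the prescribed differences.

Lemma 3.5 applies with
$$\xi_i(t)=t+e_1^TX_i(t),\qquad h_i(t)=e_n^Tv_i(t),\qquad\varrho=\max\{\mu,c/\mu\}.$$
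Start the method on the resulting $f$ at the beginning of period $J+1$, which is a trial point of period $J$. It performs the prescribed iterations forever. The iterates accumulate only at finitely many points $\xi_i(0)e_1$, where the gradients are $h_i(0)e_n\ne0$. □

## 4. Practical modifications of BFGS

In this section $n\ge3$. An algorithm is said to *fail* if it has a run on some $f\in\mathcal F$ with bounded iterates and $\inf\|g_k\|>0$. We write
$$\kappa=\frac{\gamma^Ts}{s^TBs}$$
for the ratio of the observed curvature to the model curvature.

For BFGS itself, failure with exact unit steps is known [3,15]. Those examples also apply to Powell's usual damping rule, which is inactive when $\kappa=1$. The next result covers arbitrary damping and skipping strategies.

**Corollary 4.1.** *Consider (1.3) and (2.2), with any rule for $\theta_k$ that ensures $y_k^Ts_k>0$, and any line search with finitely many evaluations. Assume that the resulting method satisfies (M)(1) and (M)(2), and that $\lambda=1$ is returned whenever $f$ agrees with its quadratic model along the search line. If some turning iteration has $\theta>0$ and $\kappa>1$, and some turning iteration has $\theta>0$ and $\kappa<1$, then the method fails.*

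**Proof.** Apply the method in the standard state to $f^u(x)+u^2(e_2^Tx)^2$, where $u>0$. This is a strictly convex quadratic. We get $s=e_1$, $g_+=ue_2$ and $y=e_1+\theta ue_2$. Therefore
$$B_+=I-e_1e_1^T+yy^T,\qquad\det B_+=1,\qquad q_+=u^2,$$
whatever $\theta$ is. The same formulas hold on $f^w$ with $u=w$, so (M)(3) holds. These moves give points on both halves of the first axis in (b).

In general, $\det B_+/\det B=1+\theta(\kappa-1)$. So the two assumed iterations give points on both sides of that axis, and (b) holds. In those iterations $B_+-B$ has rank one or two, which gives (a). Apply Theorem 2.2. □

For example, the method fails if it updates exactly when all eigenvalues of $B_k^{-1}B_{k+1}$ would lie in $[1-\delta,1+\delta]$, and skips otherwise. This is so for every fixed $\delta>0$, with any line search as above.

The next result places almost no restriction on the update formula.

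**Corollary 4.2.** *Let $B_+=U(B,s,\gamma)$ be an update that is invariant in the sense of (M)(2). Assume that whenever $\kappa\in[\frac13,3]$:*

- *$B_+$ is positive definite and $B_+s=\gamma$;*
- *as $\gamma\to\kappa Bs$ with $B,s,\kappa$ fixed, $B_+$ stays bounded and accumulates only at matrices between $B$ and $\kappa B$.*

*If $\sigma_2\ge\frac23$, there is a failing run in which every step is a unit step satisfying (1.2).*

**Proof.** Consider the method that always takes the unit step, applies $U$ if $\kappa\in[\frac13,3]$, and otherwise keeps $B$. In the standard state, prescribe
$$\gamma=\kappa(e_1+ue_2),\qquad u>0, \tag{4.1}$$
and $f(e_1)-f(0)=-\frac12$, with $\kappa\in[\frac13,3]$. Any finite first-order data at distinct points are attained by a function in $\mathcal F$. These data satisfy (1.2).

Since $B_+e_1=\gamma$ is parallel to neither $e_1$ nor $g_+=\gamma-e_1$, condition (a) holds and the iteration turns. The case $\kappa=1$ gives (M)(3).

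Let $u\to0$ with $\kappa\ne1$. Every limit of $B_+$ has the eigenvalue $\kappa$, and its other eigenvalues lie between $1$ and $\kappa$. So $\log\det B_+$ eventually has the sign of $\kappa-1$. Also $g_+=(1-1/\kappa)\gamma+ue_2$, so $q_+\to(\kappa-1)^2/\kappa$.

For $\kappa=3,\frac32,\frac12,\frac13$, these limits are $\frac43,\frac16,\frac12,\frac43$. We thus obtain points in all four open quadrants, which proves (b). Apply Theorem 2.2 to these moves. □

Corollary 4.2 covers the Broyden class, including DFP, under every bounded invariant choice of its parameter that preserves positive definiteness. It also covers these updates with Oren–Luenberger scaling [17], and with Powell's damping at the usual threshold $0.2$. Any line search that tries the unit step first, and accepts it when (1.2) holds, produces the failing run.

We now return to the rule (2.1). It is affine invariant, but it is not invariant under scaling of $f$, so an additional argument is needed.

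**Theorem 4.3.** *Let $\vartheta\ge0$ and $\delta>0$. The update (1.3), (2.1) has a failing run with unit steps such that, for all $k$,*
$$|g_{k+1}^Ts_k|\le\delta|g_k^Ts_k|,\qquad f_{k+1}-f_k=\tfrac12(g_k+g_{k+1})^Ts_k,\qquad \tfrac13B_k\preceq B_{k+1}\preceq3B_k. \tag{4.2}$$

**Proof.** First let $\vartheta=0$, and consider unit-step BFGS, skipping the update if $\gamma^Ts\le0$. Use the data (4.1) with $f(e_1)-f(0)=\kappa/2-1$. Then
$$B_+=I-e_1e_1^T+\kappa(e_1+ue_2)(e_1+ue_2)^T,\qquad q_+=\frac{(\kappa-1)^2}{\kappa}+u^2,\qquad\det B_+=\kappa.$$
The map $(\kappa,u)\mapsto(q_+,\det B_+)$ is a local diffeomorphism at $(1,1)$, with value $(1,1)$.

Let $\mathcal M$ consist of the moves with $(\kappa,u)$ near $(1,1)$ and those with $\kappa=1$ and $u$ small. Conditions (a) and (b) hold. For $\kappa=1$ and $u\le1$, the eigenvalues of $B_+$ lie between $(3-\sqrt5)/2$ and $(3+\sqrt5)/2$. So these moves satisfy (4.2) with strict inequalities, and Theorem 2.2 applies.

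Now let $\vartheta>0$. Take the cycle of Lemma 3.4 for these moves, with word $M_1,\dots,M_m$. Keep the data of $M_l$, but update with $y=\gamma+r_lBs$. The final state then has a frame $M_l(r_l)$ that is smooth in $r_l$, with $M_l(0)=M_l$.

For small $r=(r_1,\dots,r_m)$, there is a unique $\Gamma(r)$ of the form (3.3) with the same value of $\ell$ as the perturbed word. By regularity and the implicit function theorem, we can solve (3.4) for the perturbed word with $\Gamma(r)$ in place of $\Gamma$. The rotations are smooth in $(t^2/(1+t),r)$.

Fix a large $j_0$ and put $\Gamma_{j_0}=\Gamma^{j_0}$. In period $j\ge j_0$, start from $E_{1/j}\Gamma_jF$, use the parameters $(1/j,r^{(j)})$, and set $\Gamma_{j+1}=\Gamma_j\Gamma(r^{(j)})$. Here $r_l^{(j)}=\vartheta\sqrt q$, with $q$ evaluated at the start of the $l$th iteration of the period. This $q$ depends on $\Gamma_j$ and $r_1^{(j)},\dots,r_{l-1}^{(j)}$, but not on the rotations. So the definition is not circular.

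Fix $\varrho$ with $\max\{\mu,c/\mu\}<\varrho<1$. If $j_0$ is large, induction shows that the parameters $c_j,\mu_j$ of $\Gamma_j$ satisfy $c_j,\mu_j,c_j/\mu_j\le\varrho^j$, and that $r^{(j)}=O(\varrho^{j/2})$. The prescribed data therefore satisfy Lemma 3.5 with the unperturbed $\xi_i,h_i$ and with $\sqrt\varrho$ in place of $\varrho$. The proof ends as before. The bounds on $B_{k+1}$ hold in all late periods because $r^{(j)}\to0$. □

For small $\delta$, (4.2) implies the strong Wolfe conditions. Thus the convergence theorem of [10] becomes false when its correction is measured in the method's own metric. The case $\vartheta=0$ also applies to any modification, invariant or not, that acts only when (4.2) is violated. The function-value correction of [20] is one example.

## 5. A convergent invariant modification

Theorem 2.1 suggests a design: keep $q_k$ nonincreasing, and allow the shape of $B_k$ to change only when $q_k$ decreases. We apply this to the self-scaling BFGS method [17].

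**Algorithm 1.**

*Step 0.* Choose $x_0$, a positive definite $B_0$, constants $\sigma_1,\sigma_2$ as in (1.2), and $\alpha\in(0,1)$. Set $k=0$. Stop whenever an iterate is stationary.

*Step 1.* Compute $p_k=-B_k^{-1}g_k$, $q_k=-g_k^Tp_k$ and $\eta_k=(g(x_k+p_k)-g_k)^Tp_k$.

*Step 2.* If $\eta_k>0$ and $\lambda_k=q_k/\eta_k$ satisfies (1.2), accept it. Otherwise find a step satisfying (1.2) by doubling and bisection from $\lambda=1$ (see [9]). Set $x_{k+1}=x_k+\lambda_kp_k$.

*Step 3.* Compute
$$\hat q_{k+1}=\frac{s_k^TB_ks_k}{\gamma_k^Ts_k}\,g_{k+1}^TB_k^{-1}g_{k+1},\qquad q_{k+1}=\min\{q_k,\hat q_{k+1}\},$$
$$v_k=\frac{\gamma_k}{\gamma_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k},\qquad u_k=\big(s_k^TB_ks_k\cdot v_k^TB_k^{-1}v_k\big)^{1/2}.$$

*Step 4.* Let $\theta_k$ be the largest number in $[0,1]$ such that
$$d_k:=\theta_ku_k\le\tfrac\alpha2\,(1-q_{k+1}/q_k).$$
Let $\bar B_k$ be the right-hand side of (1.3) with $y_k=B_ks_k+\theta_k(s_k^TB_ks_k)v_k$.

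*Step 5.* Let $B_{k+1}$ be the multiple of $\bar B_k$ for which $g_{k+1}^TB_{k+1}^{-1}g_{k+1}=q_{k+1}$. Increase $k$ by one and return to Step 1.

The algorithm carries only $(x_k,B_k)$ between iterations, and each step is invariant. On $f^w$ with small $w$, it takes the unit step and performs the ordinary BFGS update. So Assumption (M) holds. In Theorem 2.1, (i) fails and (ii) holds with $\tau=0$.

Let $\chi_k$ be the condition number of $B_k$.

**Theorem 5.1.** *Let $f$ be bounded below, with $L$-Lipschitz gradient. If Algorithm 1 gives $\|g_j\|\ge\varepsilon$ for $j=0,\dots,k-1$, then*
$$k\le\frac{L\chi_0(f_0-\inf f)}{\sigma_1(1-\sigma_2)\varepsilon^2}\max\Big\{1,\frac{L\chi_0q_0}{\varepsilon^2}\Big\}^{\alpha/(1-\alpha)}=O\big(\varepsilon^{-2/(1-\alpha)}\big).$$
*In particular, the algorithm is globally convergent.*

**Proof.** Since $v_j^Ts_j=0$, expansion gives
$$\bar B_j=(I+\theta_jv_js_j^T)B_j(I+\theta_js_jv_j^T).$$
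In coordinates where $B_j=I$, the outer factors are shears of size $d_j$, with extreme singular values $\exp(\pm\operatorname{arsinh}(d_j/2))$. Hence
$$\det\bar B_j=\det B_j,\qquad e^{-d_j}B_j\preceq\bar B_j\preceq e^{d_j}B_j. \tag{5.1}$$
As $2d_j\le\alpha\log(q_j/q_{j+1})$, it follows that
$$\chi_j\le\chi_0(q_0/q_j)^\alpha. \tag{5.2}$$

We have $0<\gamma_j^Ts_j\le L\|s_j\|^2$. The second condition in (1.2) then gives $L\lambda_j\|p_j\|^2\ge(1-\sigma_2)q_j$. Also $q_j^2/\|p_j\|^2\ge\|g_j\|^2/\chi_j$. Therefore
$$\hat q_{j+1}\ge\frac{\|g_{j+1}\|^2}{L\chi_j},\qquad f_j-f_{j+1}\ge\frac{\sigma_1(1-\sigma_2)\|g_j\|^2}{L\chi_j}. \tag{5.3}$$

Put $a=\min\{1,\varepsilon^2/(L\chi_0q_0)\}$. For $j+1<k$, (5.2) and (5.3) give
$$q_{j+1}/q_0\ge\min\{q_j/q_0,\ a(q_j/q_0)^\alpha\}.$$
By induction, $q_j/q_0\ge a^{1/(1-\alpha)}$ for all $j<k$. Thus $\chi_j\le\chi_0a^{-\alpha/(1-\alpha)}$. Summing the second inequality in (5.3) completes the proof. □

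For superlinear convergence we use the local hypotheses of [10].

**Assumption (A).** The run is infinite and converges to a stationary point $x^*$. The function $f$ is $C^2$ near $x^*$, the matrix $G(x^*)$ is positive definite, and $\|G(x)-G(x^*)\|=O(\|x-x^*\|^\nu)$ for some $\nu\in(0,1]$.

The proof uses the trace at fixed determinant, as in [4], and an asymptotic form of the monotonicity of steepest descent ratios (cf. [1]). The interpolation in Step 2 is included because self-scaling methods need not be superlinear with unit steps [16].

**Theorem 5.2.** *Under the hypotheses on $f$ in Theorem 5.1 and Assumption (A), Algorithm 1 converges Q-superlinearly, for every $B_0$ and every $\alpha\in(0,1)$. The first candidate in Step 2 is accepted for all large $k$.*

**Proof.** By invariance, assume that $x^*=0$, $f(x^*)=0$ and $G(x^*)=I$. Then $f_k\downarrow0$ and $\|g_k\|^2\asymp\|x_k\|^2\asymp f_k$, where $\asymp$ denotes equality up to positive constant factors for large $k$.

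*Step 1: the condition numbers are bounded.* Each $q_k$ equals $q_0$ or some $\hat q_j$ with $j\le k$. By (5.2), (5.3) and the monotonicity of $f_k$ and $q_k$, it follows that $f_k=O(q_k^{1-\alpha})$.

Put $C_k=B_k/(\det B_k)^{1/n}$, $T_k=\operatorname{tr}C_k$, $\hat s_k=s_k/\|s_k\|$ and $m_k=\hat s_k^TC_k\hat s_k$. Write
$$C_k\hat s_k/m_k=\hat s_k+a_k,\qquad \gamma_k/(\gamma_k^T\hat s_k)=\hat s_k+b_k.$$
Both $a_k$ and $b_k$ are orthogonal to $\hat s_k$. We have $\|a_k\|=\tan\phi_k$, where $\phi_k$ is the angle between $s_k$ and $-g_k$.

Assumption (A) gives $\|b_k\|=O(f_k^{\nu/2})$. So $b_k\to0$ and $\|b_k\|=O(q_k^\beta)$, where $\beta=\nu(1-\alpha)/2$. By the choice of $d_k$,
$$\sum_k\|b_k\|d_k\le \text{const}\cdot\sum_kq_k^{\beta-1}(q_k-q_{k+1})\le\text{const}\cdot\int_0^{q_0}t^{\beta-1}dt<\infty.$$

Let $D_k=\|b_k-a_k\|$. Then
$$u_k^2=m_k(b_k-a_k)^TC_k^{-1}(b_k-a_k)\ge m_kD_k^2/T_k.$$
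Since $m_k\le T_k$, this gives $m_k\theta_kD_k\le d_kT_k$. Taking traces in the update and using (5.1), we obtain
$$\begin{aligned}
T_{k+1}-T_k&=m_k\big(\|a_k+\theta_k(b_k-a_k)\|^2-\|a_k\|^2\big)\\
&\le m_k\theta_k\big(2\|b_k\|D_k-D_k^2\big)\\
&\le2\|b_k\|d_kT_k-m_k\theta_kD_k^2.
\end{aligned}$$
Hence $T_k$ is bounded. Since $\det C_k=1$, the matrices $C_k^{-1}$ are bounded too. It follows that $u_k\asymp D_k$ and $\sum\theta_kD_k^2<\infty$. Therefore $d_k\to0$, and $C_{k+1}-C_k\to0$ by (5.1).

*Step 2: the line search is asymptotically exact.* Boundedness of $\chi_k$ gives $\hat q_k\asymp\|g_k\|^2\asymp f_k$. Together with (5.3), this yields
$$q_k\asymp f_k,\qquad f_{k+1}\le\varrho f_k \tag{5.4}$$
for some $\varrho<1$ and all large $k$.

Thus $\|p_k\|\le\chi_kq_k/\|g_k\|\to0$, and $\eta_k=(1+o(1))\|p_k\|^2$. The first candidate step is therefore $-(1+o(1))(g_k^T\hat s_k)\hat s_k$. By Taylor's formula and $\sigma_1<\frac12$, it satisfies (1.2) for large $k$. Consequently,
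$$g_{k+1}=(I-\hat s_k\hat s_k^T)g_k+o(\|g_k\|),\qquad\frac{\|g_{k+1}\|}{\|g_k\|}=\sin\phi_k+o(1). \tag{5.5}$$
It remains to prove that $\phi_k\to0$.

*Step 3: a large angle would persist.* Consider a subsequence on which $\phi_k$ is bounded away from zero, and put $\hat g_k=g_k/\|g_k\|$. On this subsequence, (5.5) gives
$$\hat s_k^T\hat g_{k+1}=o(1),\qquad\hat g_k^T\hat g_{k+1}=\sin\phi_k+o(1).$$
The vector $C_k^{-1}\hat g_k$ is a bounded multiple of $\hat s_k$, and $C_{k+1}^{-1}-C_k^{-1}\to0$. So $\hat g_k^TC_{k+1}^{-1}\hat g_{k+1}=o(1)$, that is, $\hat g_k^T\hat s_{k+1}=o(1)$. Hence
$$\sin\phi_{k+1}\ge\hat g_k^T(I-\hat s_{k+1}\hat s_{k+1}^T)\hat g_{k+1}=\sin\phi_k+o(1).$$

Fix an integer $h\ge1$. By induction, $\phi_k,\dots,\phi_{k+h-1}$ are all bounded away from zero along the subsequence. At these indices $j$, so is $u_j$, because $u_j\asymp D_j\ge\tan\phi_j-\|b_j\|$. But
$$d_j=\min\{u_j,\tfrac\alpha2(1-q_{j+1}/q_j)\}\to0.$$
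Therefore $q_{k+h}/q_k\to1$ along the subsequence.

On the other hand, (5.4) gives $q_{k+h}/q_k\le\text{const}\cdot\varrho^h$, with a constant independent of $h$. This is a contradiction for large $h$. So $\phi_k\to0$, and (5.5) gives $\|x_{k+1}\|/\|x_k\|\to0$. □
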